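# Tracking the Best Linear Predictor at a Fixed Price per Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line algorithm can track the best of $n$ experts, or the best disjunction of $n$ variables, at a price of about $\ln n$ per shift. The known shifting bounds for linear predictors are weaker in kind. They charge for the distance that the predictor moves, and the charge grows with the size of the instances and with the size of the predictors or the number of trials. We show that for nonnegative instances and predictors all of these dependences can be removed. For outcomes bounded by $Y$, we give an efficient algorithm whose square loss is at most $1+\epsilon$ times that of any sequence of predictors, plus $O(Y^2\epsilon^{-1}\ln n)$ for each change of a component, however large. Without limits on computation the optimal price is $\Theta(Y^2\ln(n/\epsilon))$. For signed data the optimal price also grows logarithmically with the amount of cancellation.

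Such bounds require a new form of hypothesis, since every deterministic algorithm that predicts from a weight vector pays $\Omega(n)$. For relative errors we remove the bound on the outcomes as well. Finally, we prove shifting bounds free of radius and horizon for positive semidefinite matrices and for all hyperbolicity cones.

**Keywords:** on-line learning, shifting, sparse regression, amortized analysis, scale invariance, hyperbolicity cones

## 1. Introduction

We work in the usual model of on-line regression. In trial $t=1,\dots,\ell$ an algorithm $A$ is given an instance $x_t\in\mathbb R^n$, announces a prediction $\hat y_t$, and is told the outcome $y_t$. Unless stated otherwise, $|y_t|\le Y$ for a known $Y$, and the total loss on the sequence $S$ of examples is $L(A,S)=\sum_t(\hat y_t-y_t)^2$. A predictor $u\in\mathbb R^n$ has loss $L_t(u)=(u\cdot x_t-y_t)^2$. A schedule $U=\langle u_1,\dots,u_\ell\rangle$ has loss $L(U,S)=\sum_tL_t(u_t)$.

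A *shifting bound* is an inequality
$$L(A,S)\le c_1L(U,S)+c_2\,\mathrm{size}(U)\tag{1}$$
that holds for all sequences and schedules in a given class. We call $c_2$ the *price*. We set $u_0=0$, so a static bound is the special case of a constant schedule. Two natural measures of size are the *count* and the *path length*,
$$K(U)=|\{(t,i):u_{t,i}\ne u_{t-1,i}\}|,\qquad P(U)=\sum_{t=1}^{\ell}\|u_t-u_{t-1}\|_1 .$$

The early shifting bounds use the count. The Variable-share Algorithm for experts (Herbster and Warmuth, 1998) and the shifting version of Winnow for disjunctions (Auer and Warmuth, 1998) pay $O(\ln n)$ per shift, whatever the number of trials.

Herbster and Warmuth (2001) reached linear predictors by projecting the weight vector onto a constraint set, and they replaced the count by the path length. Their bound for sparse predictors builds on the EGU Algorithm of Kivinen and Warmuth (1997). It assumes instances in $[0,X]^n$ and predictors in $[0,n/\alpha]^n$. Its price is $3XY\ln(n/\alpha)$, and it has a further term $3XY\alpha(\ell-1)$. They note that Variable-share lets the weights approach zero, which their method does not, and they ask for lower bounds.

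In this article we show that the bounds for experts and disjunctions hold for linear predictors in their original form. We call the data *nonnegative* if all instances and predictors lie in $[0,\infty)^n$. Throughout, $c$ denotes an absolute constant and $0<\epsilon\le1$.

1. For nonnegative data of arbitrary magnitude,
$$L(A,S)\le(1+\epsilon)L(U,S)+c\,\epsilon^{-1}Y^2\ln(2n)\,K(U).$$
The same algorithm has price $c\,\epsilon^{-1}XY\ln(2n)$ for the path length, without knowing $X$ (Corollary 6). At the cost of an arbitrarily small additive term, it runs in nearly linear time per trial.
2. The optimal price for the count is $\Theta(Y^2\ln(n/\epsilon))$ for $n\ge2$. For signed data with $|u_{t,i}x_{t,i}|\le\Gamma Y$ it is $\Theta(Y^2\ln(n\Gamma/\epsilon))$ (Theorems 7 and 11). Deterministic algorithms that predict from a weight vector pay $\Omega(Y^2n)$ (Theorem 12).
3. For relative errors on nonnegative data and outcomes, no bound $Y$ is needed (Theorem 8).
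4. The path length bound extends to positive semidefinite matrices and to all hyperbolicity cones (Theorem 10). The bound for the count fails on every cone with uncountably many extreme rays (Theorem 13).

To our knowledge, the later literature contains no bounds of this form. Kivinen et al. (2006) avoid the dependence on $\ell$, but their price is proportional to the radius of the comparison class. Mesterharm (2003) tracks threshold functions, assuming bounded instances and a margin. Recent bounds for drifting regression (Jacobsen and Cutkosky, 2024; Li et al., 2026) have $c_1=1$, but they are polynomial in $n$ and depend on magnitudes and on $\ell$.

In the static case, the sparsity bounds of Gerchinovitz (2013) are logarithmic in the magnitudes and in $\ell$, and no efficient implementation is known. Scale-invariant algorithms (Kempka et al., 2019) are efficient, but their bounds are also static and grow with $\ell$. Bhattacharya et al. (2023) chase packing and covering constraints with a logarithmic competitive ratio. That result is the closest relative of the case $p=1$ of Theorem 8, but it concerns noise-free constraints and ignores small relative violations.

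The article is organized as follows. Section 2 introduces the update and its general shifting bound. Section 3 shows how predictors are encoded, and Section 4 gives the formal bounds. Section 5 treats other cones, and Section 6 proves the lower bounds.

## 2. Shifting bounds for an expanded hypothesis

We call the numbers $\pm2^j$, $j\in\mathbb Z$, *amplitudes*. Our algorithms keep a weight $w_{i,a}\in[0,1]$ for each component $i$ and amplitude $a$. This weight expresses the belief that $u_i$ is close to $a$. All weights start at zero. Section 4.4 shows that only finitely many need to be stored.

**Definition 1** *Fix an offset $\delta>0$ and costs $\omega_{i,a}>0$. A **step** is an absolutely summable family $\gamma=(\gamma_{i,a})$ with $|\gamma_{i,a}|\le\omega_{i,a}/2$. It acts on each weight through two updates.*

`Multiplicative update:`
$$w^m_{i,a}=(w_{i,a}+\delta)(1-\gamma_{i,a}/\omega_{i,a})-\delta$$

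`Projection update:`
$$w'_{i,a}=\min\{1,\max\{0,w^m_{i,a}\}\}$$

*For a finitely supported $z$ with entries in $[0,1]$, the **progress** of the step towards $z$ is*
$$\Delta=\sum_{i,a}\gamma_{i,a}(w_{i,a}-z_{i,a})-\sum_{i,a}(z_{i,a}+\delta)\frac{\gamma_{i,a}^2}{\omega_{i,a}}.\tag{2}$$

The ingredients of this update are known. The factor $1-\gamma$ is that of Cesa-Bianchi et al. (2007), the offset appears in Buchbinder et al. (2012), and unequal costs are used by Bubeck et al. (2019). The summation in the next proof follows Herbster and Warmuth (2001).

**Theorem 2** *Consider any sequence of steps and any $z_1,\dots,z_\ell$ as above, and put $z_0=0$. If $\Delta_t$ is the progress of step $t$ towards $z_t$, then*
$$\sum_t\Delta_t\le\ln(1+1/\delta)\sum_t\sum_{i,a}\omega_{i,a}\,|z_{t,i,a}-z_{t-1,i,a}|.$$

**Proof** It suffices to treat one pair $(i,a)$, which we drop from the notation. Let
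$$d(z,w)=(z+\delta)\ln\frac{z+\delta}{w+\delta}-z+w\ \ge 0 .$$
Put $\theta=\gamma/\omega$. Since $\ln(1-\theta)\ge-\theta-\theta^2$ for $|\theta|\le\frac12$,
$$d(z,w)-d(z,w^m)=(z+\delta)\ln(1-\theta)+\theta(w+\delta)\ge\theta(w-z)-(z+\delta)\theta^2 .$$
The function $d(z,\cdot)$ decreases up to $z$ and increases afterwards, so $d(z,w')\le d(z,w^m)$. Because $d(z_0,w_1)=0$,
$$\sum_t\big[d(z_t,w_t)-d(z_t,w_{t+1})\big]\le\sum_t\big[d(z_t,w_t)-d(z_{t-1},w_t)\big].$$
Finally, $|\partial d/\partial z|\le\ln(1+1/\delta)$ on $[0,1]^2$. We multiply by $\omega$ and sum over all pairs. ■

### An overview of the proof technique

We write each component of a predictor as a convex combination of two neighboring amplitudes. A change of any size in one component then moves the coefficients by at most 2.

The difficulty is that the expanded instance $(ax_i)$ is unbounded. We therefore delete all of its entries that exceed a fixed multiple of $Y$. A nonnegative predictor that uses a deleted entry overshoots the outcome by a wide margin, and its own loss pays for the trial.

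The remaining entries decay geometrically, so infinitely many amplitudes behave like a constant number. The offset cancels from the first sum in (2), which is why no term proportional to $\ell$ appears.

## 3. Codes for shifting

**Definition 3** *Let the **base** $b$ be zero or a power of two. The **knots** are $0$ and the amplitudes $a$ with $|a|\ge b$. Write a real number $u\neq0$ as a convex combination of two consecutive knots. Its **code** $z(u)=(z_a(u))$ lists the coefficients of the nonzero knots, and $z(0)=0$. A vector is coded component by component.*

The definition gives
$$\sum_az_a(u)\le1,\qquad\sum_aa\,z_a(u)=u,\qquad\sum_a|a|\,z_a(u)=|u|,\tag{3}$$
$$z_a(u)>0\ \Longrightarrow\ |a|\le\max\{b,2|u|\}.\tag{4}$$

**Lemma 4** *Let $0\le\xi\le2b$, let $u\ne u'$, and let $M=\max\{|u|,|u'|\}$. Then*
$$\|z(u)-z(u')\|_1\le11\,\frac{|u-u'|}{\xi+M}.$$

**Proof** The left side is at most 2, which settles the case $|u-u'|\ge(\xi+M)/4$. Otherwise every $v$ between $u$ and $u'$ satisfies $\xi+|v|\ge\frac34(\xi+M)$.

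The map $v\mapsto z(v)$ has speed $1/b$ between the knots $0$ and $\pm b$, and speed $2/|a|$ between the knots $a$ and $2a$. In both cases the speed is at most
$$\frac4{\max\{2b,|v|\}}\le\frac8{\xi+|v|}\le\frac{11}{\xi+M}.\qquad■$$

## 4. Applications

Let $r\le n$ be a known bound on the number of nonzero components of an instance. The *expansion of $x$ with cap $B$* is the family $f$ with $f_{i,a}=ax_i$ if $|ax_i|\le B$, and $f_{i,a}=0$ otherwise. Summing geometric series gives
$$\sum_{i,a}f_{i,a}^2\le\tfrac83rB^2.\tag{5}$$

We also use the following fact about clipping. Let $\hat y$ be the number $s$ clipped to $[-Y,Y]$, and let $g=\hat y-y$. For every real $v$,
$$g(s-v)\ \ge\ g(\hat y-v)\ =\ g^2+g(y-v)\ \ge\ \tfrac12\big(g^2-(v-y)^2\big).\tag{6}$$

### 4.1 An efficient algorithm for the square loss

Set $\omega_{i,a}=1$, $\delta=1/(6r)$ and $\eta=\epsilon/1024$. In each trial the algorithm expands the instance with cap $16Y$ and predicts with $w\cdot f$ clipped to $[-Y,Y]$. It then makes the step $\gamma=\eta(\hat y-y)f/Y^2$.

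We state its bound for arbitrary signed data. Let $G_t(u)=\sum_i|u_ix_{t,i}|$, and define
$$\tilde L_t(u)=\begin{cases}L_t(u)&G_t(u)\le8Y,\\ 6Y\,G_t(u)&G_t(u)>8Y.\end{cases}$$
Let $X_i=\max_t|x_{t,i}|$. These numbers are not given to the algorithm.

**Theorem 5** *For every sequence of examples and every schedule in $\mathbb R^n$,*
$$L(A,S)\le(1+\epsilon)\sum_t\tilde L_t(u_t)+\frac{cY^2\ln(2r)}{\epsilon}\sum_{t,i}\frac{X_i|u_{t,i}-u_{t-1,i}|}{Y+X_i\max\{|u_{t,i}|,|u_{t-1,i}|\}}.\tag{7}$$

**Proof** Dividing instances and outcomes by $Y$, we may assume $Y=1$. We discard the components with $X_i=0$. For component $i$ we take as base the largest power of two $b_i$ with $b_iX_i\le1$.

Fix a trial. Let $z$ be the code of $u_t$, let $G=G_t(u_t)$, and let $g=\hat y_t-y_t$. The step is admissible, since $|\gamma_{i,a}|\le32\eta\le\frac12$. By (3) and (5),
$$|z\cdot f|\le G,\qquad\sum_{i,a}(z_{i,a}+\delta)f_{i,a}^2\le16G+128 .$$

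Suppose first that $G\le8$. By (4), every pair with $z_{i,a}>0$ has $|ax_{t,i}|\le16$. Hence $z\cdot f=u_t\cdot x_t$, and (2) and (6) give
$$\Delta_t\ge\tfrac\eta2\big(g^2-L_t(u_t)\big)-256\eta^2g^2 .$$
Suppose next that $G>8$. Since $|g|\le2$, the first inequality of (6) gives
$$\Delta_t\ge\eta\big(g^2-2(1+G)\big)-128\eta^2G\ge\eta(g^2-3G).$$
In both cases
$$\Delta_t\ge\tfrac\eta2\big((1-\tfrac\epsilon2)g^2-\tilde L_t(u_t)\big).$$

We sum over the trials and apply Theorem 2. We bound the movement of the codes by Lemma 4 with $\xi=1/X_i<2b_i$. The result follows since $1/(1-\epsilon/2)\le1+\epsilon$. ■

**Corollary 6** *For nonnegative data, with $X=\max_iX_i$,*
$$L(A,S)\le(1+\epsilon)L(U,S)+\frac{c\ln(2r)}{\epsilon}\min\{Y^2K(U),\ XY\,P(U)\}.$$

**Proof** Here $G_t(u)=u\cdot x_t$. If this number $G$ exceeds $8Y$, then $L_t(u)\ge(G-Y)^2\ge6YG$. Thus $\tilde L_t\le L_t$. Each fraction in the last sum of (7) is at most 1, and also at most $X|u_{t,i}-u_{t-1,i}|/Y$. ■

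The second term of the minimum removes the horizon, the constraint set and the knowledge of $X$ from Theorem 18 of Herbster and Warmuth (2001). The first term involves no magnitude of an instance or predictor at all.

### 4.2 The optimal price of a shift

With more computation, the dependence on $\epsilon$ becomes logarithmic. We use the Aggregating Algorithm (Vovk, 2001). For outcomes in $[-1,1]$ and any prior on a pool of experts, its square loss is at most $-2\ln\mathbf E\,e^{-L/2}$, where $L$ is the loss of a random expert.

Our experts are described by the corrections they make, as in Ben-David et al. (2009). Each combines a coarse guess with a gradient method, as in Gaillard and Gerchinovitz (2015).

**Theorem 7** *Let $\Gamma\ge1$ and $N=\lceil10n\Gamma/\epsilon\rceil$. There is an algorithm such that*
$$L(A,S)\le(1+\epsilon)L(U,S)+57\,Y^2\ln(N)\,K(U)$$
*whenever the data are nonnegative, and also whenever $|u_{t,i}x_{t,i}|\le\Gamma Y$ for all $t$ and $i$.*

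For nonnegative data one takes $\Gamma=1$.

**Proof** Assume $Y=1$ and write $K=K(U)$.

*The experts.* An expert keeps weights $w$ and a vector $v\in\mathbb R^n$, both initially zero. It expands the instance with cap $1/N$ and predicts with $v\cdot x+w\cdot f$ clipped to $[-1,1]$. It then makes the step $\gamma=(\hat y-y)f$, with $\delta=1$ and unit costs.

The expert divides time into *windows*. A window ends as soon as the expert's loss in it reaches 1, so that loss is always below 5. After each window the expert reads one of the following commands.

- *Keep.* Do nothing.
- *Undo.* Restore $w$ to its value at the start of the window.
- *Repair* $(i,\kappa)$, where $\kappa\in[-N,N]$ is a multiple of $1/(4N^3)$. Undo, and set $v_i=\kappa/\bar x$, where $\bar x$ is the largest $|x_{t,i}|$ in the window. If $\bar x=0$, leave $v_i$ unchanged.

Under the prior the commands are independent. Keep has probability $1-1/N$. The other commands share the rest equally, so each has probability at least $N^{-7}$.

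*Choosing the commands.* Given the schedule, we choose the commands one window at a time. We apply the first of these rules that fits.

1. If $u_t\ne u_{t-1}$ for some trial of the window, undo.
2. If $|u_{t,i}x_{t,i}|>N$ for some $t$ in the window and some $i$, undo.
3. If $|u_{t,i}-v_i|\,|x_{t,i}|>1/(2N)$ for some $t$ in the window and some $i$, repair one such $i$.
4. Otherwise call the window *good*, and keep.

A final unfinished window is classified in the same way.

Under Rule 3 the predictor is a constant $u$ throughout the window, and $|u_i|\bar x\le N$. If $|u_i|\bar x<1/(2N)$ we take $\kappa=0$. Otherwise we take $\kappa$ nearest to $u_i\bar x$, which gives $|u_i-v_i|\le|u_i|/(2N^2)$.

After a repair of the second kind, component $i$ cannot trigger Rule 3 until $u_i$ changes. After a repair of the first kind we have $v_i=0$, so the next repair of $i$ is of the second kind unless $u_i$ changes first. Initially $u_i=v_i=0$. Hence Rule 3 applies at most $2K$ times, while Rule 1 applies at most $K$ times.

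Let $J$ count the uses of Rule 2. This rule can apply only to nonnegative data, and the schedule then loses at least $(N-1)^2$ in the window.

*The good windows.* Let $z$ be the code of $u_t-v$ with base zero. In a good window, (4) shows that $v\cdot x_t+z\cdot f=u_t\cdot x_t$. By (3) and (5),
$$\sum_{i,a}(z_{i,a}+1)f_{i,a}^2\le4n/N^2\le1/(2N).$$
So (6) gives
$$\Delta_t\ge\tfrac12\big((1-1/N)(\hat y_t-y_t)^2-L_t(u_t)\big).$$

All other windows are undone, so Theorem 2 applies to the good trials alone. The components of $u_t-v$ change at most $3K$ times, and each change moves the code by at most 2. Let $L_g$ and $L_g(U)$ be the losses of the expert and of the schedule in the good windows. Then
$$(1-1/N)L_g\le L_g(U)+12K\ln2\le L_g(U)+9K .$$

*Aggregation.* At most $L_g$ keep commands are read, and $-\ln(1-1/N)\le2/N$. The bound for the Aggregating Algorithm therefore gives
$$L(A,S)\le(1+4/N)L_g+(5+14\ln N)(3K+J).$$
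We have $(1+4/N)/(1-1/N)\le1+\epsilon$. We also have $5+14\ln N\le(N-1)^2$, so the loss of the schedule under Rule 2 pays for the term in $J$. What remains is $(33+42\ln N)K\le57K\ln N$. ■

We can aggregate once more over $\epsilon=2^{-j}$, $j\ge0$, with prior $2^{-j-1}$. For nonnegative data and $K=K(U)\ge1$ this gives
$$L(A,S)\le L(U,S)+cY^2K\ln\Big(2n+\frac{n\,L(U,S)}{Y^2K}\Big).$$
Up to the constant, this is the bound of Variable-share for $n$ experts.

### 4.3 An extension to unbounded outcomes

Now let the data and the outcomes be nonnegative, with no bound $Y$. Define
$$h(v,y)=\frac{(v-y)^2}{\max\{v,y\}},\qquad h(0,0)=0 .$$

**Theorem 8** *Let $0\le p\le1$. If $p>0$, assume that the instances lie in $[0,1]^n$. There is an algorithm such that, for every nonnegative schedule,*
$$\sum_t\frac{h(\hat y_t,y_t)}{\max\{\hat y_t,y_t\}^{1-p}}\le(1+\epsilon)\sum_t\frac{h(u_t\cdot x_t,y_t)}{y_t^{1-p}}+\frac{c\ln(2r/\epsilon)}{\epsilon^{2-p}}\sum_{t,i}\frac{|u_{t,i}-u_{t-1,i}|}{\max\{u_{t,i},u_{t-1,i}\}^{1-p}} .$$
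*Here $0/0=0$, and a positive number divided by zero is infinite.*

For $p=0$ the left side is the total squared relative error, and the last sum is at most $K(U)$. In particular, if $y_t=u_t\cdot x_t$ throughout, then all but $O(K(U)\ln(2r))$ predictions are correct within a factor of two. For $p=1$ both sides use the loss $h$, which is within a factor of four of $(\sqrt v-\sqrt y)^2$, and the last sum is $P(U)$.

**The algorithm.** We use only positive amplitudes, with
$$\omega_{i,a}=a^p,\qquad\beta=\epsilon/256,\qquad\delta=\beta/(2r),\qquad\eta=\beta(\beta/8)^{1-p}.$$
The algorithm has to choose its own cap. Given the instance $x$, let
$$m(s)=\sum_{ax_i\le s}w_{i,a}\,ax_i,\qquad q(s)=\sum_{ax_i>s}\max\{w_{i,a}-\delta,0\}.$$

A power of two $s$ is *safe* if $m(s)\le s/32$ and $q(s)\le\beta$. The weights of all sufficiently large amplitudes are zero, so every large power of two is safe. Let $\hat s$ be the infimum of the safe values. Both inequalities hold at $\hat s$, by monotone convergence if $\hat s=0$. The prediction is $\hat y=m(\hat s)$.

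After receiving $y$, put $\mu=\max\{\hat y,y\}$. If $\mu=0$ there is no loss and no update. Otherwise the algorithm makes one of two steps, in which all unlisted entries are zero.

- *Gradient step*, if $\mu\ge\beta\hat s/8$. Let $s=\max\{\hat s,8y\}$, and let $g$ be the derivative of $h(\cdot,y)$ at $\hat y$. Put $\gamma_{i,a}=\eta\mu^{p-1}g\,ax_i$ when $ax_i\le s$.
- *Demotion step*, if $\mu<\beta\hat s/8$. Put $\gamma_{i,a}=\eta\mu^p/\beta$ when $ax_i>\hat s/2$ and $w_{i,a}>\delta$.

**Proof of Theorem 8** Fix a trial with $\mu>0$. Let $z$ be the code of $u_t$ with base zero, let $v=u_t\cdot x$, and write $h(\cdot)$ for $h(\cdot,y)$. We show that
$$\Delta\ge\eta\mu^{p-1}\big[(1-112\beta)h(\hat y)-(1+8\beta)h(v)\big].\tag{8}$$

The derivative of $h$ at a point $\rho$ is $2(\rho-y)/y$ for $\rho\le y$ and $1-y^2/\rho^2$ for $\rho\ge y$. So $h$ is convex, $|g|\le2$, and $\mu g^2\le4h(\hat y)$. If $v\ge4y$, then $h(v)\ge v/2\ge h(0)$. It follows that $v\le2h(v)+4\mu$ in all cases. By (4), $z_{i,a}>0$ implies $ax_i\le2v$.

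*Gradient step.* Here $s\le8\mu/\beta$, so
$$|\gamma_{i,a}|/a^p\le\eta|g|(s/\mu)^{1-p}\le\beta|g|\le\tfrac12 .$$
The entries $ax_i\le s$ sum to at most $2rs$, and $2rs\delta\le8\mu$. The second sum in (2) is therefore at most
$$\eta\mu^{p-1}\beta g^2(v+8\mu)\le\eta\mu^{p-1}\beta\big(8h(v)+48h(\hat y)\big).$$

The first sum in (2) equals $\eta\mu^{p-1}g\,(m(s)-v_s)$, where $v_s=\sum_{ax_i\le s}z_{i,a}ax_i$ lies in $[0,v]$. Either $v_s=v$ or $v>s/2\ge4y$. In both cases $h(v_s)\le h(v)$, by convexity. Hence
$$g(\hat y-v_s)\ge h(\hat y)-h(v).$$

It remains to bound $g\,(m(s)-\hat y)$, which vanishes if $s=\hat s$. If $s=8y>\hat s$, then $\hat y<y/4$ and so $h(\hat y)\ge y/2$. Moreover,
$$0\le m(s)-\hat y\le s\,q(\hat s)+2rs\delta\le16\beta y .$$
Thus $g\,(m(s)-\hat y)\ge-64\beta h(\hat y)$. Adding these estimates gives (8).

*Demotion step.* The value $\hat s/2$ is not safe, while $m(\hat s/2)\le\mu<\hat s/64$. Hence $q(\hat s/2)>\beta$. The step is admissible, since
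$$\gamma_{i,a}/a^p\le(\beta/8)^{1-p}(\beta/4)^p\le\tfrac12 .$$
Put $Z=\sum_{ax_i>\hat s/2}z_{i,a}$. Then (2) gives
$$\Delta\ge\frac{\eta\mu^p}{\beta}\big(q(\hat s/2)-2Z\big)\ge\eta\mu^{p-1}\Big(\mu-\frac{2\mu Z}{\beta}\Big).$$
We have $\mu\ge h(\hat y)$. If $Z>0$, then $v>\hat s/4\ge4y$ and $Z\le2v/\hat s$, so $2\mu Z/\beta\le v/2\le h(v)$. This proves (8) again.

We now sum (8), use $\mu\ge y$ in the term of the predictor, and apply Theorem 2. By (4) and Lemma 4,
$$\sum_aa^p|z_a(u)-z_a(u')|\le\frac{22\,|u-u'|}{\max\{u,u'\}^{1-p}}$$
for $u,u'\ge0$. Finally, $(1+8\beta)/(1-112\beta)\le1+\epsilon$. ■

### 4.4 Computing the updates

Fix $0<\tau\le1$. In trial $t$ of the algorithm of Section 4.1, we also delete the entries with $|ax_{t,i}|<\tau Y/(rt^2)$. By (3) this changes $z\cdot f$ by at most $\tau Y/t^2$, and it does not increase the second sum in (2). The bound (7) therefore grows by $O(\tau Y^2)$. Each trial now reads and updates only $O(r\ln(2rt/\tau))$ weights.

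In the gradient step of Section 4.3, we omit the entries with $ax_i<\tau\mu^{1-p}/(rt^2)$. They sum to at most $2\tau\mu^{1-p}/t^2$. The progress falls by at most $4\eta\tau/t^2$, so the bound grows by $O(\tau)$. Only finitely many weights are then nonzero, and $\hat s$ is found by sorting the corresponding numbers $ax_i$.

## 5. An extension to other cones

Let $C\subset\mathbb R^n$ be a closed, convex, pointed cone with an interior point $e$. Its dual cone is $C^*=\{x:x\cdot u\ge0\text{ for all }u\in C\}$.

Let $\phi$ be a logarithmically homogeneous self-concordant barrier for $C$. The properties that we need are listed in the Appendix. Following Nesterov and Tunçel (2016), we say that $\phi$ has *negative curvature* if $\nabla^2\phi(w+a)\preceq\nabla^2\phi(w)$ for every interior $w$ and every $a\in C$. Güler (1997) proved that $-\ln Q$ is such a barrier whenever $C$ is the hyperbolicity cone of a hyperbolic polynomial $Q$.

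The barrier determines a set of instances and a measure of shifting:
$$\mathcal X=\overline{\mathrm{conv}}\{-\nabla\phi(e+a):a\in C\}\subseteq C^*,\qquad\|v\|_\phi=\max_{x,x'\in\mathcal X}(x-x')\cdot v .$$
Two examples show what these are.

- For the orthant, take $\phi(w)=-\sum_i\ln w_i$ and $e=(1,\dots,1)$. Then $\mathcal X=[0,1]^n$ and $\|\cdot\|_\phi$ is the 1-norm.
- For positive semidefinite matrices, take $\phi=-\ln\det$ and $e=I$. Then $\mathcal X=\{x:0\preceq x\preceq I\}$ and $\|\cdot\|_\phi$ is the trace norm.

In this section $r>0$ denotes a bound on $x_t\cdot e$, which for matrices is the trace. The matrix entropy (Tsuda et al., 2005) and the shifted log-determinant (Christiano, 2014) are familiar potentials. We integrate the shifted barrier over a bounded range of shifts:
$$F(w)=18\int_{1/r}^{1+1/r}\phi(w+se)\,ds .$$

**Lemma 9** *Let $\phi$ have negative curvature, and let $w\in C$. Then $-\nabla F(w)\in18\ln(1+r)\,\mathcal X$. Moreover, $\nabla^2F(w)\succeq xx^{\top}$ for every $x\in\mathcal X$ with $x\cdot e\le r$ and $x\cdot w\le1$.*

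The proof is in the Appendix. The first claim bounds the gradient on the whole cone, so no further constraint set is needed.

**Theorem 10** *Let $\phi$ have negative curvature. Suppose that $x_t\in\mathcal X$, $x_t\cdot e\le r$ and $y_t\in[0,Y]$ for all $t$. There is an algorithm such that, for every schedule in $C$,*
$$L(A,S)\le(1+\epsilon)L(U,S)+\frac{72\,Y\ln(1+r)}{\epsilon}\sum_t\|u_t-u_{t-1}\|_\phi .$$

**Proof** Dividing predictors and outcomes by $Y$, we may assume $Y=1$. Let
$$D_F(u,w)=F(u)-F(w)-\nabla F(w)\cdot(u-w).$$
The algorithm starts at $w_1=0$, predicts $\hat y_t=\min\{w_t\cdot x_t,1\}$, and sets
$$w_{t+1}=\arg\min_{w\in C}\ \big[D_F(w,w_t)+\tfrac\epsilon2L_t(w)\big].$$
The minimum exists because the strictly convex function $D_F(\cdot,w_t)$ attains its own minimum, and so has bounded level sets. The optimality condition gives
$$D_F(u_t,w_t)-D_F(u_t,w_{t+1})+\tfrac\epsilon2L_t(u_t)\ge D_F(w_{t+1},w_t)+\tfrac\epsilon2L_t(w_{t+1}).\tag{9}$$

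Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(s)=\min\{s,1\}$. By Lemma 9, $F(w)-\psi(w\cdot x_t)$ is convex on $C$. Put $y'=\psi'(w_{t+1}\cdot x_t)$. Since $0\le\psi''\le1$,
$$D_F(w_{t+1},w_t)\ge\int_{w_t\cdot x_t}^{w_{t+1}\cdot x_t}\big(\psi'(s)-\hat y_t\big)\,ds\ge\tfrac12(y'-\hat y_t)^2 .$$
We also have $L_t(w_{t+1})\ge(y'-y_t)^2$. Minimizing over $y'$ shows that the right side of (9) is at least $\frac{\epsilon}{2(1+\epsilon)}(\hat y_t-y_t)^2$.

The gradient of $D_F(\cdot,w_t)$ is $\nabla F(\cdot)-\nabla F(w_t)$. Lemma 9 therefore gives
$$D_F(u_t,w_t)-D_F(u_{t-1},w_t)\le18\ln(1+r)\,\|u_t-u_{t-1}\|_\phi .$$
Summing (9) over the trials completes the proof. ■

## 6. Lower bounds

In this section $Y=1$.

**Theorem 11** *Let $n\ge2$. Suppose that a possibly randomized algorithm satisfies (1) in expectation with $c_1=1+\epsilon$, up to an additive term that does not depend on $S$ or $U$.*

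*(a) For the count and nonnegative data, $c_2\ge\lfloor\log_2n\rfloor/8$ and $c_2\ge(\ln(1/\epsilon)-2)/6$.*

*(b) For the count and signed predictors with $|u_{t,i}x_{t,i}|\le\Gamma$, we have $c_2\ge\lfloor\log_4\Gamma\rfloor/16$.*

*(c) For the path length and nonnegative data with instances in $\{0,1\}^n$, if $\epsilon\le1/6$ and $n\ge16/\epsilon^2$, then $c_2\ge\log_2(n)/(512\epsilon)$.*

The examples for (a) satisfy $|u_{t,i}x_{t,i}|\le1$, so (a) and (b) match both cases of Theorem 7. In its range of $n$, part (c) matches Theorem 5 and the path length bound of Corollary 6. It also matches Theorem 10 for vectors and, through diagonal instances, for matrices. Part (b) is a quantitative relative of the impossibility of regret bounds that are uniform over all signed instances and predictors (Chen et al., 2026).

**Proof** In each case we describe one random stage. Repeating it independently makes the additive term negligible. When an outcome is a fair bit, every algorithm has expected loss at least $1/4$ in that trial.

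(a) Let $m=\lfloor\log_2n\rfloor$, and index $2^m$ components by bit strings. In trial $j\le m$ each component equals the $j$th bit of its index, and the outcome is a fair bit. Some unit vector has no loss, and moving to it changes at most two components. Hence $2c_2\ge m/4$.

For the second bound, present the first unit vector $T=\lfloor1/\epsilon\rfloor$ times. The outcomes are independent bits with mean $\theta$, where $\theta$ is uniform in $[0,1]$. The predictor $(\theta,0,\dots,0)$ costs one change and has expected loss $1/6$ per trial. In trial $t$ the algorithm's expected loss exceeds this by at least the expected posterior variance, which is $1/(6(t+1))$. Thus
$$c_2\ge\frac16\sum_{t=1}^T\frac1{t+1}-\frac{\epsilon T}6\ge\frac{\ln(1/\epsilon)-2}6 .$$

(b) We use predictors $(1,-\theta)$ and maintain an interval for $\theta$, initially $[0,1]$. Let $a<b$ be the points one quarter and three quarters of the way along it. Present the instance $(b,1)/(b-a)$ with a fair bit $y$. Keep the values of $\theta$ within $(b-a)/4$ of $a$ if $y=1$, and of $b$ if $y=0$.

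The interval shrinks by a factor of four, and each surviving predictor loses at most $1/16$. The products $|u_ix_i|$ stay below $\Gamma$ for $m=\lfloor\log_4\Gamma\rfloor$ trials. Hence $2c_2\ge m(\frac14-\frac2{16})$.

(c) Let
$$k=\lceil1/\epsilon\rceil,\qquad m=\lfloor\log_2(n/k)\rfloor\ge\tfrac12\log_2n,\qquad T=\Big\lfloor\frac1{32\epsilon^2}\Big\rfloor\ge\frac1{64\epsilon^2}.$$
Index $k2^m$ components by pairs $(g,b)$ with $g\le k$ and $b\in\{0,1\}^m$. A stage has $m$ blocks of $T$ trials. In trial $t$ of block $j$, component $(g,b)$ equals $\xi_{g,t}\oplus b_j$. The $\xi_{g,t}$ and the outcomes are independent fair bits.

For each $g$, choose $b$ so that component $(g,b)$ agrees with at least half of the outcomes in every block. Break ties by $b_j=0$. In a given trial, the $k$ chosen components err independently with a common probability $q$. Khintchine's inequality gives
$$q\le\tfrac12-1/\sqrt{8T}\le\tfrac12-2\epsilon .$$
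The average of these components has expected loss $q^2+q(1-q)/k\le\frac14-\frac{3\epsilon}4$ per trial. Moving to it adds at most 2 to the path length. Hence $2c_2\ge mT\epsilon/2$. ■

The next theorem explains why we expand the hypothesis. It covers all the constrained algorithms of Herbster and Warmuth (2001). The argument is in the style of Angluin (1988).

**Theorem 12** *Suppose that a deterministic algorithm chooses $w_t\in\mathbb R^n$ and a function $\sigma_t$ before seeing $x_t$, and predicts $\sigma_t(w_t\cdot x_t)$. Then it loses at least $(n-1)/4$ on some nonnegative sequence on which a fixed unit vector has no loss.*

**Proof** Start with $V=\{1,\dots,n\}$. In each trial let $s=\sum_{i\in V}w_{t,i}$.

If $\sigma_t(s)\le\frac12$, present the indicator vector of $V$ with outcome 1. Otherwise there are $i\in V$ and $\lambda\ge0$ with $\lambda w_{t,i}=s$. Present $\lambda$ times the $i$th unit vector with outcome 0, and remove $i$ from $V$.

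Every trial costs at least $1/4$. After $n-1$ trials $V$ is still nonempty, and the unit vector of any remaining index has no loss. ■

For a polyhedral cone, Corollary 6 applies to the inner products of the instance with the generators of the cone. For curved cones, not even a static bound can be free of magnitudes.

**Theorem 13** *Let $C$ be a closed convex pointed cone with uncountably many extreme rays. For every algorithm and every $\ell$ there are $\ell$ examples in $C^*\times\{0,1\}$ on which the algorithm has expected loss at least $\ell/4$, while a fixed point on an extreme ray has loss at most 1.*

**Proof** Put $\tau=1/\sqrt\ell$. We maintain an uncountable set $E$ of unit vectors on extreme rays. Choose distinct $a,b\in E$ such that every neighborhood of either point contains uncountably many members of $E$.

Since $a$ is extreme, $a-\tau b\notin C$. By separation there is an $x\in C^*$ with $x\cdot b=1$ and $0\le x\cdot a<\tau$. Present $x$ with a fair bit $y$, and replace $E$ by $\{u\in E:|u\cdot x-y|<\tau\}$. This set is again uncountable.

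After $\ell$ trials, every member of $E$ has loss at most $\ell\tau^2=1$. The algorithm's expected loss is at least $\ell/4$ on average over the outcomes, and so for some choice of them. ■

The set of extreme rays of a semialgebraic cone is finite or uncountable. Among such cones, a bound in terms of the count alone therefore exists exactly for the polyhedral ones.

## 7. Conclusion

For nonnegative data, linear predictors can be tracked at the same price per shift as experts. Neither the number of trials nor the magnitudes of the instances and predictors enter the bound. This requires a richer hypothesis than a weight vector. For signed data, the logarithm of the amount of cancellation is the only additional cost.

Our results leave two gaps. The algorithm of Theorem 7 takes exponential time, and the efficient algorithm attains the optimal price for the count only when $\epsilon$ is constant. We do not know whether its factor $1/\epsilon$ can be improved in polynomial time. We also do not know whether the case $p=1$ of Theorem 8 holds for matrices. We have not tried to optimize the constants, which are large.

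## Appendix: Barriers and the Proof of Lemma 9

Write $H=\nabla^2\phi$ and $H(w)[v]=v^{\top}H(w)v$. A logarithmically homogeneous self-concordant barrier has the following properties at every interior point $w$ (Nesterov and Nemirovskii, 1994).

**(B1)** $H(w)$ is positive definite. For $\tau>0$, $\nabla\phi(\tau w)=\nabla\phi(w)/\tau$ and $H(\tau w)=H(w)/\tau^2$.

**(B2)** If $H(w)[v]\le1$, then $w\pm v\in C$.

**(B3)** If $a\in C$, then $H(w)[a]^{1/2}\le-\nabla\phi(w)\cdot a$.

**Proof of Lemma 9** By (B1),
$$-\nabla F(w)=18\int_{1/r}^{1+1/r}-\nabla\phi(e+w/s)\,\frac{ds}s .$$
The integrand lies in $\mathcal X$, and $ds/s$ has total mass $\ln(1+r)$. This proves the first claim.

For the second claim, put $z=w+e/r$, fix a direction $v$, and let
$$R=\int_0^1H(z+se)[v]\,ds,\qquad\text{so that}\qquad v^\top\nabla^2F(w)v=18R .$$

Consider first $x=-\nabla\phi(b)$ with $b\in e+C$, and put $m=x\cdot z>0$. By (B1), $\nabla\phi(b+\tau z)\to0$ as $\tau\to\infty$. Therefore
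$$x=\int_0^\infty H(b+\tau z)z\,d\tau ,$$
and the Cauchy–Schwarz inequality gives
$$(x\cdot v)^2\le m\int_0^\infty H(b+\tau z)[v]\,d\tau .$$

By (B2) and (B3) we have $b-z/m\in C$. Averaging this with $b-e\in C$ gives $b-e/2-z/(2m)\in C$. We apply negative curvature, and then (B1) with the substitution $s=1/(2\tau)$:
$$\int_0^\infty H(b+\tau z)[v]\,d\tau\le\int_{1/(2m)}^\infty H(e/2+\tau z)[v]\,d\tau=2\int_0^mH(z+se)[v]\,ds .$$
The last integrand is nonincreasing in $s$, so the right side is at most $2\max\{1,m\}R$. Hence
$$|x\cdot v|\le(1+x\cdot z)\sqrt{2R}.$$

The set of all $x$ satisfying this inequality is closed and convex, so it contains $\mathcal X$. If $x\cdot w\le1$ and $x\cdot e\le r$, then $x\cdot z\le2$. It follows that $(x\cdot v)^2\le18R$. ■
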